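\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}

\title{On the Approximability of an Unregulated Traffic Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the traffic crossing problem, $n$ vehicles, modeled as line segments, must move along horizontal and vertical lanes without colliding, reversing, or exceeding unit speed. Dasler and Mount proved that it is $\NP$-complete to decide whether all of them can meet given deadlines. We show that it is hard even to come close. We consider through traffic: all vehicles are released together, start before the first intersection of their lane, and finish beyond the last.

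For unit-length vehicles at integer positions, with at most $k \ge 10$ vehicles per lane, we prove that it is $\NP$-hard to distinguish an optimal maximum delay of at most $2$ from one of at least $\floor{k/2}-2$, in continuous and in discrete time. A delay of $k$ is always achievable, and in discrete time the $2$ cannot be lowered to $1$ unless $\PP = \NP$. When $k$ is unrestricted, approximation within a factor of $n^{1/2-\varepsilon}$ is $\NP$-hard. For vehicles of arbitrary length in continuous time, when the vehicles of each lane fit together between any two of its intersections, we determine the exponent: a factor of $n-1$ is achievable in polynomial time, while $n^{1-\varepsilon}$ is $\NP$-hard for every fixed $\varepsilon > 0$.
\end{abstract}

\section{Introduction}

Vehicles that coordinate their speeds can share an intersection without a traffic light, each slipping through a gap in the cross traffic \cite{dresner}. Dasler and Mount \cite{dasler} isolated the geometric core of this task as the \emph{traffic crossing problem}, and their main theorem states that it is $\NP$-complete to decide whether all vehicles can meet their deadlines. The deadlines in their reduction leave only a few units of time to spare. A traffic controller might well accept a plan that is a few units late, so it is natural to ask whether the difficulty disappears once the deadlines are relaxed. We show that it does not.

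The closest earlier results are those of \cite{dasler}. Besides the theorem above, that paper observes, without a formal proof, that its reduction makes maximum delay five hard to decide in a discrete version of the problem. It solves the discrete case of maximum delay one through 2-SAT, and it proposes a parity rule for granting the right of way. Later hardness results concern related models. Besa Vial, Devanny, Eppstein, and Goodrich \cite{besa} prove $\NP$-completeness for platoons at one intersection with a multiway merge, and Scheffer \cite{scheffer} does so for three trains on curved tracks. Kottinger et al.\ \cite{kottinger} show that minimizing the total delay of agents on given paths in a general graph is APX-hard. Abrahamsen, Geft, Halperin, and Ugav \cite{abrahamsen} show that even feasibility is $\NP$-hard for robots on straight grid paths, if a robot's goal may block the path of another. On the positive side, De Carufel et al.\ \cite{decarufel} show that trains of a common integer length on the planar integer lattice, one per track, can be scheduled with a delay that depends only on that length.

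We study \emph{through traffic}, in which vehicles start on one side of all the intersections and finish on the other. No parked vehicle obstructs cross traffic, a collision-free plan always exists, and the only question is how much delay it requires. We know of no earlier superconstant lower bound on the approximation ratio for this problem.

Section~\ref{sec:def} fixes the model. Section~\ref{sec:hard} contains the main result: for any $K \ge 2$, a 3-CNF formula can be turned into a crossing with unit-length vehicles, at most $2K+6$ per lane, whose optimal maximum delay is at most $2$ if the formula is satisfiable and at least $K+1$ otherwise. In Section~\ref{sec:spacious} we allow arbitrary lengths on widely spaced lanes. There a first-come, first-served order gives an $(n-1)$-approximation, and the reduction makes a ratio of $n^{1-\varepsilon}$ $\NP$-hard. Section~\ref{sec:parity} returns to unit vehicles on the integer grid and shows that, with $k$ vehicles per lane, the best polynomial-time ratio is $\Theta(k)$ unless $\PP = \NP$. As a function of $n$ alone, the ratio for unit vehicles is not settled here: our bounds are $n^{1/2-\varepsilon}$ and $n$.

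\section{Problem Definition}\label{sec:def}

We use the model of \cite{dasler}, with speed limit $1$ and all start times $0$. A \emph{lane} is a directed horizontal or vertical line, and distinct lanes lie on distinct lines. An \emph{intersection} is the common point of two perpendicular lanes. A vehicle $v$ is an open segment of length $l_v$ on a lane. Its position is that of its leading end, or \emph{head}, and its other end is its \emph{tail}. It has a start position and a goal position.

Throughout, a \emph{crossing} is a set of $n$ vehicles forming through traffic:
\begin{itemize}
\item each vehicle starts strictly before all intersections of its lane, and at its goal it lies entirely beyond them;
\item the vehicles of a lane are disjoint at their starts and at their goals, and are in the same order in both places.
\end{itemize}
A \emph{schedule} moves every vehicle forward to its goal, at speeds in $[0,1]$, so that the vehicles are disjoint at all times. The \emph{delay} of a vehicle is its arrival time minus the length of its trip. We write $\opt(C)$ for the infimum, over all schedules of the crossing $C$, of the maximum delay. Two further properties will be of interest.
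\begin{description}
\item[Unit:] All lengths are $1$, and all starts and goals are in $\ZZ^2$.
\item[Spacious:] On each lane, the distance between consecutive intersections is at least the total length of the vehicles on that lane.
\end{description}
The above is the \emph{continuous setting}. A unit crossing can also be read in the \emph{discrete setting} of \cite{dasler}. There a vehicle is a grid point, it advances by $0$ or $1$ in each time step, and no two vehicles may occupy the same point at the same time.

Let $z$ be an intersection on the lane of $v$. The \emph{free time} $f(v,z)$ is the distance from the start of $v$ to $z$. Given a schedule, the \emph{passing time} $\tau(v,z)$ is the last time at which the position of $v$ is $z$. Our lower bounds use only the following properties of a schedule.

\begin{lemma}\label{lem:times}
In either setting, every schedule satisfies the following.
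\begin{enumerate}
\item[(i)] The difference $\tau(v,z)-f(v,z)$ lies between $0$ and the delay of $v$, and it does not decrease as $z$ advances along the lane of $v$.
\item[(ii)] If $u \ne v$ both pass $z$ and $\tau(u,z) \le \tau(v,z)$, then $\tau(v,z) \ge \tau(u,z)+l_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the speed limit. In the continuous setting, the speed limit also implies that each vehicle $u$ covers $z$ throughout the open interval $(\tau(u,z),\tau(u,z)+l_u)$. These intervals must be disjoint, which gives (ii). In the discrete setting, the passing times at $z$ are distinct integers. \qed
\end{proof}

For unit crossings, all the schedules that we construct will have a simple form.

\begin{lemma}\label{lem:direct}
In a unit crossing, let each vehicle $v$ wait an integer time $s_v \ge 0$ at its start and then drive to its goal at full speed. Suppose that the waits do not decrease from the front of a lane to its back, and that $f(u,z)+s_u \ne f(v,z)+s_v$ whenever $u$ and $v$ are on perpendicular lanes meeting at $z$. Then this is a schedule in both settings, and $v$ has delay $s_v$.
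\end{lemma}

\begin{proof}
Measured along its lane, the position of $v$ at time $t$ is the minimum of its goal and of its start plus $\max(0,t-s_v)$. Both quantities are larger by at least $1$ for the vehicle in front, so vehicles of one lane do not collide. Vehicle $v$ covers $z$ exactly during the open unit interval beginning at the integer $f(v,z)+s_v$, or exactly at that time in the discrete setting. Hence perpendicular vehicles do not collide. \qed
\end{proof}

\section{Hardness of Approximate Traffic Crossing}\label{sec:hard}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
Given a 3-CNF formula $F$ and an integer $K \ge 2$, one can compute, in time polynomial in $|F|$ and $K$, a spacious unit crossing $C$ with $O(|F|^2K^2)$ vehicles, at most $2K+6$ per lane and all with the same trip length, such that in both the continuous and the discrete setting:
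\begin{enumerate}
\item[(a)] if $F$ is satisfiable, then $C$ has a schedule of maximum delay at most $2$ in which vehicles wait only at their starts;
\item[(b)] if $F$ is unsatisfiable, then every schedule of $C$ has maximum delay at least $K+1$.
\end{enumerate}
\end{theorem}

Giving all vehicles the deadline ``trip length plus $2$'' recovers the $\NP$-hardness theorem of \cite{dasler}. Part (b) adds that a negative instance remains unsolvable when this deadline is extended by $K-2$.

As in \cite{dasler}, values are encoded by the delays of vehicles and are handed on at intersections. The new difficulty is that a vehicle may wait for a long time anywhere along its route, so its own deadline does little to constrain it. We constrain it through the delay that it causes to others. The vehicles that carry values, called \emph{probes}, must cut through long bumper-to-bumper platoons, called \emph{walls}. Each gap that a wall opens holds back its rear by one unit. Two probes can use the same gap, but only if their delays satisfy an inequality.

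We build a \emph{stage} of walls and probes in which each wall is allotted one or two gaps, and in which these suffice only if $F$ is satisfiable. An extra gap costs just one unit of time. To make these units add up, we join many stages by further platoons, called \emph{relays}, each of which crosses just behind one wall and just ahead of a wall of the next stage. If no vehicle is delayed by $K+1$ or more, then some stage uses no extra gap. Repeating a gadget until one copy must be free of extra delay is a familiar device; see, e.g., \cite{kottinger}.

\subsection{Formula Representation}

We first restate satisfiability in terms of comparisons between integers. A \emph{term} is an integer unknown plus an \emph{offset} in $\{0,1,2\}$, and a \emph{test} is an ordered triple of terms. An assignment \emph{passes} a test if the three values are not strictly increasing. It is \emph{tight} if every unknown is in $\{0,1\}$, every term is in $\{0,1,2\}$, and every test has two equal terms.

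We use a reference unknown $r$ and one unknown for each literal, denoted by the literal itself. For each pair $\ell,\bar\ell$ of complementary literals, we create the tests
\begin{equation}\label{eq:var}
(r,\ \ell,\ \bar\ell+1), \qquad (r,\ \bar\ell,\ \ell+1).
\end{equation}
For each clause $\ell_1 \vee \ell_2 \vee \ell_3$, we create a new unknown $w$ and the tests
\begin{align}
&(\ell_1,\ \ell_2+1,\ w+1), \qquad (\ell_2,\ \ell_1+1,\ w+1), \label{eq:or}\\
&(w,\ \ell_3+1,\ r+2), \qquad\ \, (\ell_3,\ w+1,\ r+2). \label{eq:clause}
\end{align}

\begin{lemma}\label{lem:tests}
If $F$ is satisfiable, then there is a tight assignment. If some integer assignment passes all tests, then $F$ is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying truth assignment, set $r=0$, give each literal its truth value, and set $w=\max(\ell_1,\ell_2)$ for each clause. The tests \eqref{eq:var} become $(0,0,2)$ and $(0,1,1)$. Since $\max(w,\ell_3)=1$, each of the other tests has the form $(\alpha,\beta+1,\max(\alpha,\beta)+1)$ with $\alpha,\beta \in \{0,1\}$. Its first two terms agree if $\alpha>\beta$, and its last two agree otherwise.

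Conversely, take an assignment that passes all tests, and call a literal \emph{high} if its value exceeds $r$. If $\ell$ and $\bar\ell$ were both high, say with $\ell \le \bar\ell$, then $r<\ell<\bar\ell+1$ would violate \eqref{eq:var}. So some truth assignment makes all high literals true. Suppose that a clause has no high literal. By the symmetry of \eqref{eq:or} we may assume $\ell_1 \le \ell_2$, and its first test then forces $w \le \ell_2 \le r$. By the symmetry of \eqref{eq:clause} we may assume $w \le \ell_3$. But then $w<\ell_3+1<r+2$, a contradiction. \qed
\end{proof}

Number the occurrences of terms $o=1,\ldots,q$ so that the $j$th test consists of the occurrences $3j-2$, $3j-1$, $3j$, in this order. Then $q=O(|F|)$. Let $\delta_o$ be the offset of occurrence $o$. Arrange the occurrences of each unknown in a cycle, and let $o^+$ and $o^-$ be the successor and the predecessor of $o$ in its cycle. Finally, put
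\[
L=2K+6, \qquad R=4qK+1 .
\]

\subsection{Lane Placement and Timing}

Every horizontal lane meets every vertical lane, so we need a way to control which of them carry traffic through their intersection at the same time. We specify a lane $Q$ by its unit direction vector $d$ and two even integers $(\alpha,\beta)$, its first and second \emph{labels}. The lane lies on $y=(\beta-\alpha)/2$ if it is horizontal, and on $x=(\beta-\alpha)/2$ if it is vertical. Let $X$ be the least integer exceeding $L$ and the absolute values of all labels. The \emph{clock} of $Q$ at a point $p \in Q$ is
\[
\theta_Q(p)=2X+\frac{\alpha+\beta}{2}+\ang{d,p}.
\]

Each vehicle is given a \emph{slot} $j \in \{0,\ldots,L-1\}$ of its lane $Q$. It starts at the point $p$ with $\theta_Q(p)=-j$, and its goal is $6X$ further on. Thus its free time at $z$ is $\theta_Q(z)+j$. The quantity $\ang{d,p}$ lies in $(-4X,-X)$ at a start, in $(-X,X)$ at an intersection, and above $2X$ at a goal. Any set of distinct lanes with distinctly slotted vehicles is therefore a unit crossing.

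A horizontal lane \emph{shows} its first label to northbound lanes and its second label to southbound lanes. A vertical lane shows its first label to eastbound lanes and its second label to westbound lanes.

\begin{lemma}\label{lem:labels}
Let a horizontal lane $Q$ and a vertical lane $Q'$ meet at $z$. Then $\theta_{Q'}(z)-\theta_Q(z)$ equals the label that $Q'$ shows to $Q$ minus the label that $Q$ shows to $Q'$.
\end{lemma}

\begin{proof}
Let $z=(x,y)$, let the directions be $(\eta,0)$ and $(0,\nu)$, and let $m$ and $m'$ be the averages of the labels of $Q$ and of $Q'$. Then $Q$ shows $m-\nu y$ and $Q'$ shows $m'-\eta x$, while the difference of the clocks is $(m'+\nu y)-(m+\eta x)$. \qed
\end{proof}

\subsection{The Complete System}

There are stages $i=0,\ldots,R+1$. Each stage has its own \emph{junctions}, which are even integers from which labels are formed. It has a junction $a_j$ for each test $j$, and junctions $a'_o,b_o,b'_o,c_o,e_o,e'_o,e''_o$ for each occurrence $o$. The junctions of stage $i$ are given the following \emph{heights}:
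\[
\begin{array}{c|c|c|c|c|c}
\text{junction}\ & \ a_j,\ c_o\ & a'_o & \ b_o,\ b'_o,\ e''_o\ & e_o & e'_o\\ \hline
\text{height} & 10i & \ 10i+2\ & 20i & \ 20i+2\ & \ 20i-1
\end{array}
\]
Number the junctions of all stages $1,\ldots,M$, so that within each stage $c_1,\ldots,c_q$ appear in increasing order. Put $\sigma_m=2Mm^2+m$, $Y=4L$, and $Z=4Y\sigma_M$. If the $m$th junction has height $H$, then its value is
\[
2(ZH+Y\sigma_m).
\]
The heights determine the overall layout. The numbers $\sigma_m$ form a Sidon sequence, a standard means of avoiding coincidences.

Every label will be a junction plus an even \emph{correction} of absolute value at most $L$. The \emph{coarse position} of a lane is the height of its second junction minus the height of its first. For each occurrence $o$, stage $i$ has the eight lanes of Table~\ref{tab:stage} (see also Fig.~\ref{fig:stage}). The horizontal ones are the walls, and the vehicles on the vertical ones are the probes.

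\begin{table}[htbp]
\centering
\caption{The lanes of stage $i$ for occurrence $o$. Each listed slot holds one vehicle.}
\label{tab:stage}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|l|l|l|l}
Lane & Direction & Labels & Slots & Coarse position\\ \hline
$T_o$ & east & $(a_{\ceil{o/3}},\ b'_o)$ & $0,\ldots,L-3$ & $y=10i$\\
$B_o$ & east & $(a'_o,\ b_o)$ & $0,\ldots,L-2$ & $y=10i-2$\\
$U_o$ & west & $(c_o,\ e_o)$ & $0,\ldots,L-2$ & $y=10i+2$\\
$V_o$ & west & $(c_o,\ e'_o)$ & $0,\ldots,L-2$ & $y=10i-1$\\ \hline
$P_o$ & north & $(a_{\ceil{o/3}}+2\delta_o,\ c_o)$ & $K$ & $x=0$\\
$S_o$ & south & $(b_o,\ e_o)$ & $K$ & $x=2$\\
$N_o$ & north & $(a'_o,\ c_{o^+})$ & $K$ & $x=-2$\\
$G_o$ & south & $(b'_o,\ e''_o)$ & $K,\ K+2$ & $x=0$
\end{tabular}
\end{table}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=.62,>=stealth]
\draw[->,very thick] (3.2,2)--(-3.2,2) node[left]{$U_o$};
\draw[->,very thick] (-3.2,0)--(3.2,0) node[right]{$T_o$};
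\draw[->,very thick] (3.2,-1)--(-3.2,-1) node[left]{$V_o,\,V_{o^+}$};
\draw[->,very thick] (-3.2,-2)--(3.2,-2) node[right]{$B_o$};
\draw[->] (0,-2.9)--(0,2.9) node[above]{$P_o,\,P_{o^+}$};
\draw[->] (-2,-2.9)--(-2,2.9) node[above]{$N_o$};
\draw[->] (2,2.9)--(2,-2.9) node[below]{$S_o$};
\end{tikzpicture}
\caption{Lanes of one stage at their coarse positions, with $G_o$ omitted. The wall $T_o$ checks a test. The route through $U_o$, $S_o$, $B_o$, $N_o$, and $V_{o^+}$ compares the delays on $P_o$ and $P_{o^+}$.}
\label{fig:stage}
\end{figure}

For each $i \le R$ and each $o$, we add the four northbound relays of Table~\ref{tab:relay}, each with a vehicle in all $L$ slots. This completes the crossing $C$.

\begin{table}[htbp]
\centering
\caption{The relays from stage $i$ to stage $i+1$. A hat marks an object of stage $i+1$.}
\label{tab:relay}
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.15}
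\begin{tabular}{c|c|l|l}
From & To & Labels & Coarse position\\ \hline
$T_o$ & $\hat U_o$ & $(a_{\ceil{o/3}}+L,\ \hat c_o-L)$ & $x=10$\\
$B_o$ & $\hat V_o$ & $(a'_o+L,\ \hat c_o-L)$ & $x=8$\\
$U_o$ & $\hat T_o$ & $(\hat a_{\ceil{o/3}}-L,\ c_o+L)$ & $x=-10$\\
$V_o$ & $\hat B_o$ & $(\hat a'_o-L,\ c_o+L)$ & $x=-12$
\end{tabular}
\end{table}

Walls and relays are both called \emph{platoons}. A platoon $Q$ has $L-g(Q)$ vehicles, where its \emph{allowance} $g(Q)$ is $2$ for the walls $T_o$, is $1$ for the other walls, and is $0$ for relays. Table~\ref{tab:relay} links the platoons into $4q$ disjoint chains, each of the form: a wall of stage $0$, a relay, a wall of stage $1$, and so on. The \emph{entry} of a platoon is its intersection with its predecessor in the chain, and its \emph{exit} is its intersection with its successor. By Lemma~\ref{lem:labels}, at the exit of a platoon the clock of its successor exceeds its own by exactly $L$.

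\begin{lemma}\label{lem:geometry}
The construction has the following properties.
\begin{enumerate}
\item[(i)] Parallel lanes with different coarse positions are ordered by those positions. In each stage, $P_{3j-2},P_{3j-1},P_{3j}$ appear in this order from west to east.
\item[(ii)] Any two parallel lanes are at least $2L$ apart. In particular, $C$ is spacious.
\item[(iii)] Labels formed from different junctions differ by more than $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
A lane with coarse position $\kappa$, whose first and second junctions have numbers $m$ and $m'$, has coordinate
\[
Z\kappa+Y(\sigma_{m'}-\sigma_m)+\rho, \qquad |\rho| \le L.
\]
This is within $Y\sigma_M=Z/4$ of $Z\kappa$. So lanes with different coarse positions are correctly ordered and at least $Z/2 \ge 2L$ apart. The lanes $P_{3j-2},P_{3j-1},P_{3j}$ have the same $\kappa$ and $m$ and increasing $m'$. Since $Y>2L$, this proves (i).

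For $m \ne m'$, the difference $\sigma_{m'}-\sigma_m=(m'-m)(2M(m'+m)+1)$ determines $m'-m$ through its residue modulo $2M$, and it then determines $m'+m$. By the tables, no two parallel lanes use the same ordered pair of junctions. Hence two parallel lanes with equal $\kappa$ are at least $Y-2L=2L$ apart, proving (ii). Finally, distinct junctions differ by at least $2Y=8L$, and two corrections change the difference by at most $2L$. \qed
\end{proof}

\subsection{Scheduling a Satisfiable Formula}

\begin{lemma}\label{lem:yes}
If $F$ is satisfiable, then part (a) of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Take a tight assignment from Lemma~\ref{lem:tests}, and let $\val(o) \in \{0,1\}$ be the value of the unknown in occurrence $o$. All stages are treated alike. For each wall $Q$ we choose a set $\Gamma(Q) \subseteq \{K,K+2,K+4\}$ of $g(Q)$ gaps. For $B_o$, $U_o$, and $V_o$ it is $\{K+2\val(o)\}$. For $T_o$ it is a two-element set that contains $K+2(\val(o')+\delta_{o'})$ for all three occurrences $o'$ of the test containing $o$. Such a set exists by tightness.

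A vehicle in slot $j$ of lane $Q$ that waits for time $s$ passes each intersection $z$ at time $\theta_Q(z)+j+s$. We say that it \emph{takes} the number $j+s$. The waits are as follows.
\begin{itemize}
\item Relay vehicles do not wait.
\item The vehicles of a wall $Q$ take the elements of $\{0,\ldots,L-1\} \setminus \Gamma(Q)$ in order. Their waits are nondecreasing and lie between $0$ and $g(Q)$.
\item The probes on $P_o$, $S_o$, and $N_o$ wait for time $2\val(o)$.
\item The two probes on $G_o$ take the two elements of $\Gamma(T_o)$ in order. Their waits are $(0,0)$, $(0,2)$, or $(2,2)$.
\end{itemize}
No wait exceeds $2$. To apply Lemma~\ref{lem:direct}, it remains to check the intersections.

All numbers taken lie in $\{0,\ldots,L-1\}$, so there is no conflict where the two clocks differ by at least $L$. By Lemmas~\ref{lem:labels} and~\ref{lem:geometry}(iii), this covers every pair of lanes that show each other different junctions. It also covers every intersection on a relay, because relay labels have correction $\pm L$ and horizontal lanes have correction $0$. By Table~\ref{tab:stage}, the remaining intersections lie within a stage and are of three kinds.
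\begin{enumerate}
\item $T_o$ meets $P_{o'}$, where $o$ and $o'$ belong to the same test. The clock of $P_{o'}$ is larger by $2\delta_{o'}$, so its probe passes at time $\theta_{T_o}(z)+K+2\val(o')+2\delta_{o'}$. This is a gap of $T_o$.
\item $T_o$ meets $G_o$. The clocks agree, and the probes take the two gaps.
\item $B_o$ meets $N_o$ or $S_o$; or $U_o$ meets $S_o$; or one of $U_o,V_o$ meets one of $P_o,N_{o^-}$. The clocks agree. Since $\val(o^-)=\val(o)$, the probe takes $K+2\val(o)$, which is the gap of the wall.
\end{enumerate}
In no case do two vehicles pass at the same time. \qed
\end{proof}

\subsection{Delay Accumulation}

In this subsection and the next, fix any schedule of $C$, in either setting, whose maximum delay is less than $K+1$. We round passing times down, as is done with starting delays in \cite{decarufel}. Define the \emph{lag} of $v$ at $z$ to be $\floor{\tau(v,z)}-f(v,z)$. By Lemma~\ref{lem:times}(i), lags lie in $\{0,\ldots,K\}$ and do not decrease along a vehicle's route.

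Let $Q$ be a platoon and let $z$ be an intersection on it. The \emph{$Q$-phase} at $z$ of a vehicle $v$, which may travel on either of the two lanes through $z$, is $\floor{\tau(v,z)}-\theta_Q(z)$. By Lemma~\ref{lem:times}(ii), the $Q$-phases at $z$ are distinct integers. For a vehicle of $Q$ itself, the $Q$-phase is its slot plus its lag. It is therefore nonnegative and does not decrease along $Q$.

To each wall we \emph{assign} the probes on the following lanes of its stage:
\[
\begin{array}{c|c|c|c|c}
\text{wall} & T_o \text{ with } \ceil{o/3}=j & B_o & U_o & V_o\\ \hline
\text{lanes}\ & \ P_{3j-2},\ P_{3j-1},\ P_{3j},\ G_o\ & \ N_o,\ S_o\ & \ S_o,\ P_o\ & \ P_o,\ N_{o^-}
\end{array}
\]
For the last three walls, the two lanes are listed in the order in which the wall meets them. By Lemma~\ref{lem:labels}, an assigned probe crosses its wall $Q$ at a $Q$-phase equal to its slot plus its lag, increased by $2\delta_{o'}$ when $P_{o'}$ crosses a wall $T_o$. All these phases lie in $[K,2K+4] \subseteq [K,L-1]$.

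A \emph{rising sequence} for a wall $Q$ is a sequence $v_1,\ldots,v_h$ of probes assigned to $Q$ whose $Q$-phases strictly increase, and whose intersections $z_1,\ldots,z_h$ with $Q$ occur in this order along $Q$, repetitions being allowed. Let $h(Q)$ be the greatest length of such a sequence, and let $h(Q)=0$ for a relay. For every platoon,
\begin{equation}\label{eq:hg}
h(Q) \ge g(Q).
\end{equation}
Indeed, a single probe is a rising sequence, and the two probes on $G_o$, sorted by phase, form one for $T_o$. This is the only purpose of $G_o$.

If a platoon $Q$ has a successor, its \emph{overflow} $\omega(Q)$ is the number of its vehicles whose $Q$-phase at its exit is at least $L$. These phases are distinct and at most $L-1+K$, so
\begin{equation}\label{eq:omega}
0 \le \omega(Q) \le K.
\end{equation}

\begin{lemma}\label{lem:overflow}
If a platoon $Q$ has a predecessor $Q'$ and a successor, then
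\[
\omega(Q) \ge \omega(Q')+h(Q)-g(Q).
\]
\end{lemma}

\begin{proof}
Let $A(z,\psi)$ be the number of vehicles of $Q$ whose $Q$-phase at $z$ is less than $\psi$. For fixed $\psi$, this number does not increase as $z$ advances along $Q$.

Let $z_0$ be the entry of $Q$, and let $v_1,\ldots,v_h$ be a longest rising sequence (empty for a relay), with intersections $z_1,\ldots,z_h$. By the coarse positions in Tables~\ref{tab:stage} and~\ref{tab:relay}, the points $z_0,z_1,\ldots,z_h$ and the exit occur in this order along $Q$. Put $\psi_0=K$, and for $m \ge 1$ let $\psi_m$ be one more than the $Q$-phase of $v_m$. Then $\psi_0<\psi_1<\cdots<\psi_h \le L$. We claim that
\[
A(z_m,\psi_m) \le \psi_m-\omega(Q')-m \qquad (0 \le m \le h).
\]

At $z_0$, the overflow vehicles of $Q'$ have $Q'$-phases in $[L,L+K-1]$. The clock of $Q$ is larger by $L$ there, so their $Q$-phases lie in $[0,K-1]$. This leaves at most $K-\omega(Q')$ of those phases to the vehicles of $Q$, which proves the case $m=0$. For $m \ge 1$, the probe $v_m$ uses one of the phases $\psi_{m-1},\ldots,\psi_m-1$ at $z_m$. Hence
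\begin{align*}
A(z_m,\psi_m) &\le A(z_m,\psi_{m-1})+\psi_m-\psi_{m-1}-1\\
&\le A(z_{m-1},\psi_{m-1})+\psi_m-\psi_{m-1}-1,
\end{align*}
and the claim follows by induction.

In particular, $A(z_h,L) \le A(z_h,\psi_h)+L-\psi_h \le L-\omega(Q')-h$, and the same bound holds at the exit. Since $Q$ has $L-g(Q)$ vehicles, at least $\omega(Q')+h-g(Q)$ of them have phase at least $L$ there. \qed
\end{proof}

\begin{lemma}\label{lem:clean}
In some stage, every wall $Q$ satisfies $h(Q)=g(Q)$.
\end{lemma}

\begin{proof}
For $0 \le i \le R$, let $\Omega_i$ be the total overflow of the $4q$ walls of stage $i$. The relays match the walls of stage $i-1$ bijectively with those of stage $i$. Applying Lemma~\ref{lem:overflow} to these relays and then to the walls that follow them gives, for $1 \le i \le R$,
\[
\Omega_i \ \ge\ \Omega_{i-1}+\sum_{\text{walls } Q \text{ of stage } i} \bigl(h(Q)-g(Q)\bigr).
\]
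By \eqref{eq:hg}, all terms of the sum are nonnegative integers. If every stage had a positive term, then $\Omega_R \ge R=4qK+1$. But $\Omega_R \le 4qK$ by \eqref{eq:omega}. \qed
\end{proof}

\subsection{Value Recovery}

\begin{lemma}\label{lem:no}
If $C$ has a schedule of maximum delay less than $K+1$, then $F$ is satisfiable.
\end{lemma}

\begin{proof}
Consider the stage given by Lemma~\ref{lem:clean}. For a lane $P$ with a single probe and a wall $Q$, write $\lambda(P,Q)$ for the lag of that probe where it crosses $Q$. A wall with allowance $1$ has no rising sequence of length $2$. The phases of its two assigned probes are $K$ plus their lags, so the lag of the probe that it meets second is at most the lag of the probe that it meets first. Alternating this fact with the monotonicity of lags, and using Lemma~\ref{lem:geometry}(i) for the orders, we obtain for every $o$
\begin{align*}
\lambda(P_o,V_o)
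&\le \lambda(P_o,U_o) && \text{($P_o$ meets $V_o$ before $U_o$)}\\
&\le \lambda(S_o,U_o) && \text{($U_o$ meets $S_o$ before $P_o$)}\\
&\le \lambda(S_o,B_o) && \text{($S_o$ meets $U_o$ before $B_o$)}\\
&\le \lambda(N_o,B_o) && \text{($B_o$ meets $N_o$ before $S_o$)}\\
&\le \lambda(N_o,V_{o^+}) && \text{($N_o$ meets $B_o$ before $V_{o^+}$)}\\
&\le \lambda(P_{o^+},V_{o^+}) && \text{($V_{o^+}$ meets $P_{o^+}$ before $N_o$).}
\end{align*}
The occurrences of an unknown form a cycle, so all these inequalities are equalities. Thus $\lambda(P_o,V_o)=\lambda(P_o,U_o)=s_o$ for an integer $s_o$ that depends only on the unknown in occurrence $o$. Every wall $T_{o'}$ of the stage lies between $V_o$ and $U_o$, so $\lambda(P_o,T_{o'})=s_o$ as well.

Give the unknown in occurrence $o$ the value $\floor{s_o/2}$. The term in occurrence $o$ then has value $\floor{(s_o+2\delta_o)/2}$. Suppose that the terms of test $j$ were strictly increasing. Then so would be the numbers $K+s_o+2\delta_o$ for $o=3j-2,3j-1,3j$. These are the phases at which the probes on $P_{3j-2},P_{3j-1},P_{3j}$ cross the wall $T_{3j}$, which meets them in this order. This would give $h(T_{3j}) \ge 3$, whereas $h(T_{3j})=2$. So the assignment passes all tests, and $F$ is satisfiable by Lemma~\ref{lem:tests}. \qed
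\end{proof}

\subsection{Size of the Reduction}

There are $O(qK)$ stages with $O(q)$ lanes and junctions each, so $C$ has $O(q^2K)$ lanes and $M=O(q^2K)$. Each lane has at most $L=2K+6$ vehicles, for a total of $O(q^2K^2)$. The numbers $\sigma_M$, $Y$, $Z$, and $X$, and hence all coordinates, are bounded by a polynomial in $q$ and $K$. They are given by explicit formulas, and every trip has length $6X$. Together with Lemmas~\ref{lem:geometry}(ii), \ref{lem:yes}, and~\ref{lem:no}, this proves Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:sqrt}
For every fixed $0<\varepsilon<1/2$, it is $\NP$-hard to approximate $\opt(C)$ within a factor of $n^{1/2-\varepsilon}$ on spacious unit crossings, in either setting.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, we have $2n^{1/2-\varepsilon} \le c\,|F|\,K^{1-2\varepsilon}$ for a constant $c$. This is at most $K$ once $K \ge (c\,|F|)^{1/(2\varepsilon)}$, a bound polynomial in $|F|$. For such $K$, the approximation distinguishes case (a) from case (b). \qed
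\end{proof}

\section{An Approximate Solution to the Spacious Problem}\label{sec:spacious}

The model of \cite{dasler} permits vehicles of different lengths. In this section we work in the continuous setting, with arbitrary rational lengths and positions, and give nearly matching bounds for spacious crossings.

\subsection{First Come, First Served}

The algorithm lets vehicles through each intersection in the order in which their midpoints would reach it if nobody waited.

\begin{lemma}\label{lem:fcfs}
Given a spacious crossing $C$, a schedule of maximum delay at most $(n-1)\,\opt(C)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
If there are no intersections, then nobody needs to wait. Otherwise every lane has one. Index the vehicles arbitrarily, and let $\mu(v,z)=f(v,z)+l_v/2$. Write $u \prec_z v$ if $\mu(u,z)<\mu(v,z)$, or if these are equal and $u$ has the smaller index. Let $D$ be the maximum of $0$ and of all the numbers
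\[
f(u,z)+l_u-f(v,z) \qquad \text{with } u \prec_z v .
\]
If $u \prec_z v$, exchanging $u$ and $v$ in this expression increases it by $2(\mu(v,z)-\mu(u,z)) \ge 0$. So by Lemma~\ref{lem:times}, in any schedule, whichever of the two passes $z$ second is delayed by at least the displayed amount. Hence $D \le \opt(C)$.

Form a directed graph on the pairs $(v,z)$, where $z$ is an intersection on the lane of $v$. It has a \emph{travel arc} from $(v,z)$ to $(v,z')$ when $z'$ is the next intersection on that lane, and a \emph{switch arc} from $(u,z)$ to $(v,z)$ when $u \prec_z v$. We claim that a walk that begins and ends at nodes of the same vehicle $v$ has no switch arc. Let $d$ be the direction of $v$, and give the node $(u,z)$ the potential $\mu(u,z)-\ang{d,z}$. A switch arc does not decrease the potential. Neither does a travel arc, since it increases $\mu$ by $\|z'-z\| \ge \ang{d,z'-z}$. All nodes of $v$ have the same potential, so the potential is constant along the walk. Every switch arc on the walk is therefore a tie and increases the index of the vehicle. Travel arcs preserve the index, and the claim follows.

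Consequently the graph is acyclic, and a path has at most $n-1$ switch arcs. Let $s(v,z)$ be $D$ times the greatest number of switch arcs on a path ending at $(v,z)$. These values can be computed in polynomial time, are at most $(n-1)D$, and do not decrease along a vehicle's route. Put $t(v,z)=f(v,z)+s(v,z)$. If $u \prec_z v$, then $s(v,z) \ge s(u,z)+D$, and so
\begin{equation}\label{eq:sep}
t(v,z) \ge t(u,z)+l_u .
\end{equation}

It remains to say where the vehicles wait. Consider a lane with vehicles $v_1,\ldots,v_m$ from front to back, of lengths $l_1,\ldots,l_m$, and with intersections at coordinates $z_1<\cdots<z_p$ measured along it. Vehicle $v_j$ waits for time $s(v_j,z_1)$ at its start. For $2 \le i \le p$, it waits for time $s(v_j,z_i)-s(v_j,z_{i-1})$ with its head at $z_i-(l_1+\cdots+l_{j-1})$. Otherwise it drives at full speed, so its delay is $s(v_j,z_p) \le (n-1)D$. Because $C$ is spacious, a waiting vehicle covers no intersection. Thus each vehicle $v$ covers $z$ exactly during $(t(v,z),\,t(v,z)+l_v)$, and \eqref{eq:sep} excludes collisions between perpendicular vehicles.

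Suppose that at some time the head of $v_{j+1}$ is strictly beyond the tail of $v_j$. Choose a point $x$ strictly between them at which neither of these two ends stops. Since starts and goals are ordered, both ends pass $x$, and the head of $v_{j+1}$ does so first. The two ends make their intermediate stops at the same places, namely $z_i-(l_1+\cdots+l_j)$. So, for one and the same index $i$, the tail of $v_j$ passes $x$ at time $t(v_j,z_i)+l_j+(x-z_i)$ and the head of $v_{j+1}$ passes it at time $t(v_{j+1},z_i)+(x-z_i)$. As $v_j \prec_{z_i} v_{j+1}$, this contradicts \eqref{eq:sep}. \qed
\end{proof}

\subsection{A Lower Bound with Two Lengths}

Most vehicles in the reduction never need to separate from their neighbors, and so they can be joined.

\begin{lemma}\label{lem:two}
Given a 3-CNF formula $F$ and an integer $K \ge 2$, one can compute, in time polynomial in $|F|$ and $K$, a spacious crossing $C'$ with $O(|F|^2K)$ vehicles, each of length $1$ or $K$ and at most eight per lane, such that $\opt(C') \le 2$ if $F$ is satisfiable and $\opt(C') \ge K+1$ otherwise.
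\end{lemma}

\begin{proof}
Each platoon of the crossing $C$ of Theorem~\ref{thm:main} has between $2K+4$ and $2K+6$ vehicles. Replace its first $K$ vehicles by one vehicle of length $K$, and likewise its last $K$. Each of the $O(q^2K)$ lanes now has at most eight vehicles, with unchanged total length.

Any schedule of $C'$ yields a schedule of $C$ with the same maximum delay, by cutting each long vehicle into unit pieces that move together. This settles the unsatisfiable case.

In the schedule of Lemma~\ref{lem:yes}, all gaps lie in $[K,K+4]$. So the first $K$ vehicles of a platoon $Q$ take $0,\ldots,K-1$ and do not wait, and the last $K$ take $K+6,\ldots,L-1$ and all wait for time $g(Q)$. Each group therefore moves as one segment. Joining it adds only finitely many points to the part of the lane that it occupies, and finitely many instants to the time for which it covers an intersection. Other vehicles occupy open intervals in both senses, so no collision is created. \qed
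\end{proof}

In Lemma~\ref{lem:two}, we have $2n^{1-\varepsilon} \le c\,|F|^2K^{1-\varepsilon}$ for a constant $c$, which is at most $K$ once $K \ge (c\,|F|^2)^{1/\varepsilon}$. The two lemmas thus give the result of this section.

\begin{theorem}\label{thm:spacious}
On spacious crossings in the continuous setting, the optimal maximum delay can be approximated within a factor of $n-1$ in polynomial time. For every fixed $0<\varepsilon<1$, approximating it within a factor of $n^{1-\varepsilon}$ is $\NP$-hard, even on instances with only two distinct vehicle lengths and at most eight vehicles per lane.
\end{theorem}

\section{Unit Vehicles and the Parity Rule}\label{sec:parity}

Finally, we consider how far the two thresholds in Theorem~\ref{thm:main} could be moved apart. Dasler and Mount \cite{dasler} prove that, in the discrete setting, the existence of a schedule of maximum delay at most $1$ can be decided in $O(nm)$ time, where $m$ bounds the number of intersections that a vehicle meets. So in that setting the $2$ in part (a) cannot be lowered unless $\PP=\NP$.

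For part (b), we apply their parity rule to every vehicle before it departs. The case $k=1$ of the following bound appears in \cite{decarufel}.

\begin{lemma}\label{lem:parity}
Given a unit crossing $C$ with at most $k$ vehicles per lane, a schedule of maximum delay at most $\min(k,\ k \cdot \opt(C))$ can be computed in polynomial time, in either setting.
\end{lemma}

\begin{proof}
If no two perpendicular vehicles have the same free time at their intersection, then by Lemma~\ref{lem:direct} nobody needs to wait. Otherwise $\opt(C) \ge 1$ by Lemma~\ref{lem:times}, and it suffices to achieve delay $k$.

For a vehicle starting at $(x,y)$, require its wait to have the parity of $x+y$ if it is horizontal, and the opposite parity if it is vertical. Process each lane from front to back, giving each vehicle the least nonnegative wait of the required parity that is no smaller than the preceding wait. The $j$th vehicle waits at most $j$. At an intersection $(x',y')$, horizontal vehicles pass at times with the parity of $x'+y'$, and vertical vehicles at times of the other parity. Lemma~\ref{lem:direct} now applies. \qed
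\end{proof}

Taking $K=\floor{k/2}-3$ in Theorem~\ref{thm:main} shows that this guarantee is nearly the best available, even on instances that are promised to admit a delay of $2$.

\begin{theorem}\label{thm:k}
Fix $k \ge 10$, and consider unit crossings with at most $k$ vehicles per lane, in either setting. Maximum delay at most $k$ can always be achieved in polynomial time, but it is $\NP$-hard to distinguish $\opt(C) \le 2$ from $\opt(C) \ge \floor{k/2}-2$. Unless $\PP=\NP$, the best approximation ratio achievable in polynomial time lies between $\floor{k/2}/2-1$ and $k$.
\end{theorem}

\end{document}
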